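# A Short Proof of Pitt's Characterization of Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt proved that, for the identification criteria EX and BC, and for $1/(n+1)<p\le 1/n$, the same sets of recursive functions can be identified with probability $p$, with frequency $p$, and by a team of $n$ deterministic machines. His proof builds the team by four separate simulations. We replace them by one counting argument: programs are given scores, and team member $j$ runs in parallel the unrefuted programs that score more than $j/(n+1)$. The proof is self-contained. We also include short proofs that the resulting hierarchy is strict and that the EX characterization holds with anomalies.

## 1. Introduction

### 1.1. Overview

An inductive inference machine reads the values of a recursive function $f$ and guesses programs for it. It succeeds under the criterion BC if almost all of its guesses compute $f$, and under EX if they are, in addition, eventually constant. There are three familiar ways to ask for less. A machine may toss coins and succeed with probability $p$. A deterministic machine may be right with limiting frequency $p$. Or $n$ machines may run side by side, with only one required to succeed.

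Pitt [8, 9] showed that these three relaxations are equivalent when $1/(n+1)<p\le1/n$. The difficulty lies in constructing the team, which [8] does four times.

- For probabilistic EX (Theorem 36 there), the team estimates from above the probability of converging at each node of a computation tree. A cutoff in the list of nodes is then shown to stabilize.
- For frequency EX (Theorem 46), it orders the frequent guesses by how long they have been frequent. The position of a correct guess is then shown to stabilize.
- For probabilistic BC and frequency BC (Theorems 21 and 44), it searches for stages with many refutable guesses, cancels those guesses, and takes a threshold vote among the rest.

Here each team member only enumerates a set of programs, those whose score exceeds a fixed threshold. **The member that succeeds is the one with the highest threshold that some correct program exceeds.** The same paragraph proves this in all four cases (Section 3.2). There is no need to locate where computations converge, to estimate the probability that they do, or to track positions in a changing order. Probability enters this direction once, through continuity of measure on an increasing union.

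Several ingredients come from earlier work. The closest is [8] itself, which supplies the two easy simulations, the use of refutable guesses, and the idea of assigning the multiples of $1/(n+1)$ to the team members. Our BC score is a reformulation of Pitt's cancellation and vote. Our EX score takes a quantile, as he does, but of the guessed indices themselves rather than of the nodes at which computations converge. Running unrefuted programs in parallel is the standard amalgamation technique, used by Case and Smith [2], and by Freivalds and Wiehagen [4] to identify a function from an upper bound on its least index. Strictness of the team hierarchy is due to Smith [12]. Our contribution is the scoring argument that replaces the four simulations.

For later developments see Pitt and Smith [10], Kinber and Zeugmann [7], and the survey [1]. Charikar, Pabbaraju and Tewari [3] recently adapted Pitt's computation-tree analysis to list identification of languages. We know of no published proof of the theorem by the route taken here. Our detailed comparison is with the text of [8]; we have not made one with the journal version [9] or the textbook [6].

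### 1.2. Notation

Fix an acceptable numbering $\phi_0,\phi_1,\dots$ of the partial recursive functions. A *program* is an index in $\mathbf N=\{0,1,\dots\}$. The letter $f$ denotes a total recursive function, and $U$ a set of such functions. "Almost all" means all but finitely many. Put

$$GOOD_f=\{e:\phi_e=f\},\qquad WRONG_f=\{e:\text{for some }x,\ \phi_e(x)\text{ halts and differs from }f(x)\}.$$

We call these programs *correct* and *wrong*, respectively. A program that errs only by diverging is neither. Given the values of $f$, one can enumerate $WRONG_f$.

From a finite set $C$ of programs we compute two further programs, whose indices depend only on the set $C$.

- $RACE(C)$, on input $x$, runs all members of $C$ on $x$ in parallel and returns the first answer found.
- $AGREE(C)$, for nonempty $C$, returns $y$ on input $x$ if every member of $C$ does so, and otherwise diverges.

### 1.3. Preliminary Definitions

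An *inductive inference machine* (IIM) is an algorithm that reads $f(0),f(1),\dots$ and from time to time outputs a program, called a guess [5]. The order of presentation is immaterial, since a machine can store its input and wait for the value it wants. A *probabilistic* IIM may also toss a fair coin, at most once per step.

**Definition 1:** An infinite sequence of guesses *BC-identifies* $f$ if almost all of its terms lie in $GOOD_f$. It *EX-identifies* $f$ if almost all of its terms equal one member of $GOOD_f$. A run of an IIM identifies $f$ if it outputs such a sequence.

Throughout, ID stands for either EX or BC. Teams were introduced in [12], BC frequency identification in [11], and its EX version in [8].

**Definition 2:**

1. $U\in \mathrm{ID}_{\rm team}(n)$ if there are $n$ deterministic IIMs such that each $f\in U$ is ID-identified by at least one of them.
2. $U\in \mathrm{ID}_{\rm prob}(p)$ if some probabilistic IIM ID-identifies each $f\in U$ with probability at least $p$.
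3. $U\in \mathrm{ID}_{\rm freq}(p)$ if some deterministic IIM, on each $f\in U$, outputs an infinite sequence $g_1,g_2,\dots$ with
$$\liminf_{k\to\infty}\frac{|\{i\le k:g_i\in G\}|}{k}\ge p.$$
Here $G=GOOD_f$ for BC, and $G=\{g\}$ for some $g\in GOOD_f$ for EX.

The event in part 2 is measurable, since it is built by countable unions and intersections from the open events "the $i$th guess is $e$."

The *current guess* of a machine after $k$ steps is its most recent guess, or $0$ if it has made none. If a run ID-identifies $f$, so does its sequence of current guesses.

## 2. Probabilistic and Frequency Machines as Lists of Guesses

We need just one property of the machine to be simulated. For a nonempty finite list $L_k$ of programs, let $\mu_k(S)$ be the fraction of its entries that lie in $S$, counting repetitions.

**Lemma 3:** Let $p>\theta>0$, and let $U$ belong to $\mathrm{ID}_{\rm prob}(p)$ or $\mathrm{ID}_{\rm freq}(p)$. There is an algorithm that, given the values of any $f\in U$, produces nonempty finite lists $L_1,L_2,\dots$ with the following property. For some $G\subseteq GOOD_f$, finite if ID is EX,
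$$\mu_k(G)>\theta\quad\text{for almost all }k.$$

**Proof:** For a frequency machine, let $L_k$ consist of its first $k$ guesses, and take $G$ from Definition 2.

For a probabilistic machine, let $L_k$ list the current guess after $k$ steps for each of the $2^k$ sequences of $k$ tosses. Put $G_m=GOOD_f$ for BC, and $G_m=GOOD_f\cap\{0,\dots,m\}$ for EX. Let $A_m$ be the event that the current guess lies in $G_m$ at every step $k\ge m$. These events increase with $m$, and their union contains every successful run. Hence $\Pr[A_m]>\theta$ for some $m$. Then $\mu_k(G_m)\ge\Pr[A_m]>\theta$ for all $k\ge m$. □

## 3. Relationship Between Probabilistic, Frequency, and Team Strategies

### 3.1. Probabilistic and Frequency Simulation of Teams

**Theorem 4:** For $n\ge1$, $\mathrm{ID}_{\rm team}(n)$ is contained in both $\mathrm{ID}_{\rm prob}(1/n)$ and $\mathrm{ID}_{\rm freq}(1/n)$.

**Proof:** The probabilistic machine tosses blocks of $n$ coins, guessing $0$ meanwhile, until a block contains exactly one head. This happens with probability $1$, and the position of that head is uniform. From then on the machine copies the current guesses of the team member in that position.

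The frequency machine, in its $k$th round, outputs the current guesses of all $n$ members after $k$ steps. A successful member supplies a correct guess in almost every round, and for EX this guess is eventually constant. □

### 3.2. Team Simulation of Probabilistic and Frequency IIMs

**Theorem 5:** For $n\ge1$ and $1/(n+1)<p\le 1$, both $\mathrm{ID}_{\rm prob}(p)$ and $\mathrm{ID}_{\rm freq}(p)$ are contained in $\mathrm{ID}_{\rm team}(n)$.

By the following form of amalgamation, it is enough for a team member to enumerate a suitable set of programs.

**Lemma 6:** Suppose an algorithm enumerates a set $E$ of programs from the values of $f$. There is an IIM which, for every $f$ such that $E$ contains a correct program,

- BC-identifies $f$ if $E\cap WRONG_f$ is finite, and
- EX-identifies $f$ if $E$ is finite.

**Proof:** At stage $s$, run the enumerations of $E$ and $WRONG_f$ for $s$ steps. Let $D_s$ be the set of programs seen in the first but not in the second, and output $RACE(D_s)$.

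If $E\cap WRONG_f$ is finite, then for large $s$ the set $D_s$ contains a correct program and no wrong one, so $RACE(D_s)$ is correct. If $E$ is finite, then moreover $D_s=E-WRONG_f$ for large $s$, so the guesses are eventually constant. □

The idea is now to score programs so that, on almost every list, some correct program beats every unwanted one by more than $1/(n+1)$. For EX the unwanted programs are the large ones, and for BC they are the wrong ones.

**Proof of Theorem 5:** Put $\theta=1/(n+1)$. Let $U$ belong to either class, and take the lists $L_k$ of Lemma 3. Each list makes finitely many *nominations*, each consisting of a program and a score:

| Criterion | $L_k$ nominates | with score |
|---|---|---|
| EX | each program $e$ on $L_k$ | $\mu_k(\{e,e+1,e+2,\dots\})$ |
| BC | $AGREE(C)$, for each nonempty set $C$ of programs on $L_k$ | $\mu_k(C\cup WRONG_f)$ |

Let $E_j$ be the set of programs that some list nominates with score greater than $j\theta$. Given the values of $f$, every score can be approximated from below, so $E_j$ can be enumerated.

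> **Machine $M_j$** $(1\le j\le n)$: the IIM of Lemma 6 for the set $E_j$.

Fix $f\in U$, with $G$ as in Lemma 3. Call $L_k$ *typical* if $\mu_k(G)>\theta$, so that almost all lists are typical. The set of unwanted programs is
$$B=\{e:e>\max G\}\ \text{ for EX},\qquad B=WRONG_f\ \text{ for BC}.$$
In both cases $B$ is disjoint from $G$. By Lemma 6, it suffices to find $j\in\{1,\dots,n\}$ such that $E_j$ contains a correct program and $E_j\cap B$ is finite. We use two observations.

(a) *Whenever $L_k$ nominates a member of $B$, the score is at most $\mu_k(B)$.*

For EX this holds because $B$ is closed upward. For BC it holds because, if $AGREE(C)$ is wrong, then every member of $C$ is wrong.

(b) *A typical list $L_k$ nominates a correct program with score greater than $\mu_k(B)+\theta$.*

Let $C$ be the nonempty set of members of $G$ on $L_k$. Take $\min C$ for EX, and $AGREE(C)$ for BC. This program is correct, and its score is at least $\mu_k(C\cup B)=\mu_k(G)+\mu_k(B)$.

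By (b), $E_1$ contains a correct program. No score exceeds $1=(n+1)\theta$, so $E_j$ is empty for $j>n$. Let $j$ be the largest integer such that $E_j$ contains a correct program; thus $1\le j\le n$. No correct program scores more than $(j+1)\theta$, so (b) gives
$$\mu_k(B)<j\theta\quad\text{for every typical }L_k.$$
By (a), no typical list puts a member of $B$ into $E_j$. The remaining lists make only finitely many nominations in all. Hence $E_j\cap B$ is finite, and $M_j$ ID-identifies $f$. □

## 4. Relationship Between the Three Hierarchies

The following statement combines Theorems 41 and 47 of [8]. Theorem 40 of [8] follows at once from our Theorems 4 and 5.

**Theorem 7** (Pitt)**:** Let ID be EX or BC, and let $n\ge1$.

1. If $1/(n+1)<p\le1/n$, then $\mathrm{ID}_{\rm prob}(p)=\mathrm{ID}_{\rm freq}(p)=\mathrm{ID}_{\rm team}(n)$.
2. $\mathrm{ID}_{\rm prob}(1/n)$ is a proper subclass of $\mathrm{ID}_{\rm prob}(1/(n+1))$, and likewise for frequency.

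**Proof:** Lowering $p$ can only enlarge the probabilistic and frequency classes, so part 1 follows from Theorems 4 and 5. Since EX-identification implies BC-identification, part 2 follows from part 1 and the next theorem. □

Pitt quotes the separation of the team classes from [12]. For completeness we prove it, by a self-referential diagonalization of the kind used in [2, 12].

**Theorem 8** (Smith)**:** For $n\ge 1$, $\mathrm{EX}_{\rm team}(n+1)\not\subseteq\mathrm{BC}_{\rm team}(n)$.

**Proof:** Regard each number as a pair $\langle i,e\rangle$, and call $i$ its *type*. For $i\ge1$, let $U_i$ consist of those $f$ whose sequence of values has a last term $\langle i,e\rangle$ of type $i$, with $\phi_e=f$. A machine that guesses the second component of the latest value of type $i$ EX-identifies $U_i$. Hence $U_1\cup\dots\cup U_{n+1}\in\mathrm{EX}_{\rm team}(n+1)$.

For an IIM $M$ and a finite sequence $\rho$, let $M(\rho)$ be the current guess after running $M$ on $\rho$ for $|\rho|$ steps, stopping early if the input runs out. If $M$ BC-identifies $f$, then $M(\rho)$ is correct for almost all initial segments $\rho$ of $f$. We prove the following by induction on $n\ge0$.

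**Claim:** Given $n$ IIMs and a finite sequence $\sigma$, some $f\in U_1\cup\dots\cup U_{n+1}$ extends $\sigma$ by values of type at most $n+1$ and is BC-identified by none of the machines.

By the recursion theorem there is a program $e$ that generates its sequence of values as follows. It begins with $\sigma$ followed by $\langle n+1,e\rangle$. If $n=0$, it continues with $\langle0,0\rangle$ forever, which proves the base case.

Otherwise it treats the $n$ machines in cyclic order. For machine $M$, it dovetails a search for an extension $\rho$ of the present sequence, by values of type at most $n$, such that $\phi_{M(\rho)}(|\rho|)$ halts. It then extends its sequence to $\rho$ followed by a value of type $0$ different from that result.

If every search succeeds, then $\phi_e\in U_{n+1}$, and each machine is wrong on infinitely many initial segments of $\phi_e$. Take $f=\phi_e$.

Suppose instead that the search for some $M$ fails, starting from a sequence $\tau$. Then $M$ BC-identifies no function that extends $\tau$ by values of type at most $n$. The induction hypothesis, applied to $\tau$ and the other $n-1$ machines, gives such a function in $U_1\cup\dots\cup U_n$ on which those machines also fail. □

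## 5. Hypotheses with Anomalies

For $a\in\mathbf N$, an *$a$-variant* of $f$ is a program that diverges or disagrees with $f$ on at most $a$ arguments. A *$*$-variant* does so on finitely many arguments. The criterion $\mathrm{EX}^a$ is EX with the set of $a$-variants in place of $GOOD_f$.

Pitt extends his characterization to these criteria [8, Theorem 51], using a lemma of [2] for finite $a$ and a priority queue for $a=*$. Our counting argument handles all $a$ together, once a program that errs at a large argument is treated as large.

**Theorem 9** (Pitt)**:** For $a\in\mathbf N\cup\{*\}$, $n\ge 1$ and $1/(n+1)<p\le1/n$,
$$\mathrm{EX}^a_{\rm prob}(p)=\mathrm{EX}^a_{\rm freq}(p)=\mathrm{EX}^a_{\rm team}(n).$$

**Proof:** The proofs of Lemma 3 and Theorem 4 use no property of the set $GOOD_f$, so they apply to $\mathrm{EX}^a$. It remains to build a team from lists satisfying $\mu_k(G)>\theta=1/(n+1)$ for almost all $k$, where $G$ is a finite set of $a$-variants of $f$.

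Define the *rank* of a program $e$, possibly infinite, to be
$$\sup\bigl(\{e\}\cup\{x+1:\phi_e(x)\text{ halts and differs from }f(x)\}\bigr).$$
The set $R_m$ of programs of rank at least $m$ can be enumerated from $f$, uniformly in $m$. Hence so can
$$E_j=\{m:\mu_k(R_m)>j\theta\text{ for some }k\ge m\}.$$

The members of $G$ have finite ranks. Let $l$ be the least and $b$ the greatest. Then $l\in E_1$, and $E_j$ is empty for $j>n$. Take the largest $j$ with $l\in E_j$. Since $G$ and $R_{b+1}$ are disjoint subsets of $R_l$, for almost all $k$ we have
$$\mu_k(R_{b+1})+\theta<\mu_k(R_l)\le(j+1)\theta.$$
Thus $\mu_k(R_m)<j\theta$ whenever $m$ is large and $k\ge m$. So $E_j$ is finite, and $\max E_j\ge l$.

At each stage, machine $M_j$ lets $m$ be the largest number seen in $E_j$, or $0$ if there is none. It lets $D$ be the set of programs $e\le m$ not yet seen in $R_{m+1}$. It guesses the program that uses a table of $f$ on arguments $x<m$ and runs $RACE(D)$ on arguments $x\ge m$.

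These guesses converge, with $m=\max E_j$ and with $D$ the set of all programs of rank at most $m$. No member of this $D$ gives a wrong answer at any $x\ge m$, and $D$ contains some $g\in G$. The final guess therefore agrees with $f$ wherever $\phi_g$ does, so it is an $a$-variant of $f$. □

## References

[1] A. Ambainis. Probabilistic inductive inference: a survey. arXiv:cs/9902026, 1999.

[2] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science* 25:193–220, 1983.

[3] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

[4] R. Freivalds and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik* 15:179–185, 1979.

[5] E. M. Gold. Language identification in the limit. *Information and Control* 10:447–474, 1967.

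[6] S. Jain, D. Osherson, J. Royer, and A. Sharma. *Systems That Learn*, second edition. MIT Press, 1999.

[7] E. Kinber and T. Zeugmann. One-sided error probabilistic inductive inference and reliable frequency identification. *Information and Computation* 92:253–284, 1991.

[8] L. Pitt. *A characterization of probabilistic inference.* Technical Report YALEU/DCS/TR-319, Yale University, 1984.

[9] L. Pitt. Probabilistic inductive inference. *J. ACM* 36(2):383–433, 1989.

[10] L. Pitt and C. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation* 77:77–92, 1988.

[11] K. M. Podnieks. Comparing various concepts of function prediction. *Latvii gosudarst. Univ. Ucenye Zapiski* 210:68–81, 1974 (in Russian).

[12] C. Smith. The power of pluralism for automatic program synthesis. *J. ACM* 29(4):1144–1165, 1982.
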